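# How to find slow points of random recurrent networks at every gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow points, the states at which a recurrent network almost stops, are a standard tool for describing its phase space. In the chaotic phase they are located by numerical searches that have no guarantee at large size. We consider $N$ neurons with independent Gaussian couplings of any gain, a bounded Lipschitz transfer function, and i.i.d. inputs. For every fixed tolerance, we prove that a randomized algorithm with $O(N^3\log N)$ operations finds, with high probability, a state at which every neuron is slower than the tolerance. The algorithm follows an $N$-independent schedule, obtained by deforming the transfer function with a curve-shortening flow. For the chaotic tanh network without input, it reaches every mean squared firing rate up to an explicit level. As the gain decreases to one, this is asymptotically the whole range in which slow points exist. At large gain the level tends to $2/\pi$, while the Boltzmann measure of the squared speed concentrates near level one. We compute the free energy of this measure at every positive temperature. At large gain and low temperature we prove that it shatters into exponentially many clusters, which no noise-stable algorithm can reach.

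## I. Introduction

The random recurrent network is a basic model of irregular cortical activity [1]. A common way to understand a recurrent network is to locate its fixed points and slow points, and then to study the flow around them [2,3]. The first step is a numerical minimization of the squared speed. The resulting picture of the phase space can contain only those points that the minimization is able to reach.

Much is known about the number of fixed points. Its mean grows exponentially beyond the onset of chaos [4]. The growth rate and the location of the fixed points were calculated in Ref. [5], and more recent works give a mathematical treatment of the mean number [6] and a replica calculation [7]. Qiu and Huang proposed to study slow points through the Boltzmann measure of the squared speed, called the quasi-potential, and its Langevin dynamics [8]. Wang and Huang then computed a replica-symmetric local entropy for this measure, in order to describe where slow points are confined, and tested it with a root finder at $N=100$ [9]. These works leave open whether nontrivial slow points of a large chaotic network can be found at all. Counting does not settle this. For worst-case networks of simple gates, a fixed point always exists, yet finding one to constant accuracy is PPAD-complete [10].

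Here we prove that the random problem can be solved in polynomial time, at any gain and any fixed accuracy. Near the onset of chaos in the tanh network, the algorithm reaches asymptotically all activity levels at which slow points exist. In deep chaos, the slow points selected by the quasi-potential form a glassy phase that noise-stable algorithms cannot enter.

The closest earlier algorithms come from spin glasses. Subag introduced optimization by small steps along extreme eigenvectors [11]. Montanari let such increments follow a diffusion, under a no-overlap-gap hypothesis [12]. Jekel, Sandhu and Shi used Gaussian steps with a resolvent covariance whose diagonal is controlled uniformly [13], and we borrow this device. Montanari and Subag treated isotropic random equations on a sphere [14]. The network problem has as many equations as unknowns and no rotational symmetry. Our new ingredients are the flow that solves it and a monotonicity law for that flow, which makes a no-gap hypothesis unnecessary.

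## II. Model

The currents $x\in\mathbb R^N$ obey
$$
\dot x=F(x):=-x+J\phi(x)+h. \tag{1}
$$
The couplings $J_{ij}\sim\mathcal N(0,g^2/N)$ are independent. The inputs $h_i$ are i.i.d. and independent of $J$. The transfer function $\phi$ acts on each coordinate and is bounded and Lipschitz. After rescaling $g$, we may assume $|\phi|\le1$. The *tanh network* is the case $\phi=\tanh$, $h=0$, studied in Refs. [1,9]. Setting $J_{ii}=0$, as is done there, changes every $F_i$ by $O(\sqrt{\log N/N})$.

For $u\in\mathbb R^N$ we write $\overline u=N^{-1}\sum_iu_i$ and $\|u\|^2=\overline{u^2}$. The *activity* of a state is $Q(x)=\|\phi(x)\|^2$. A state is *$\varepsilon$-slow* if $\max_i|F_i(x)|\le\varepsilon$. The letter $Z$ denotes a standard Gaussian variable. In scalar expectations, $h$ denotes a single input.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. We often use the standard bound $\|J\|_{\rm op}\le3g$, which fails with exponentially small probability.

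## III. Curve-shortening method

A fixed point is a pair $(x,s)$ that satisfies the linear equation $x=Js+h$ and has every $(x_i,s_i)$ on the graph of $\phi$. We first solve this problem for a much smoother graph. We then sharpen the graph while each neuron moves along it.

Let the diagonal matrix $D$ contain the current slopes of the graph. A step $(v,Dv)$ preserves the linear equation if $v$ lies in the kernel of $A=I-JD$. For small $\eta>0$, put
$$
R=(A^{\mathsf T}A+\eta^2I)^{-1},\qquad \rho=\Big(1+\frac{g^2}{N}\operatorname{tr}D^2R\Big)^{-1},\qquad P=\rho R. \tag{2}
$$
A Gaussian vector $v$ with covariance $P$ satisfies
$$
\mathbb E\|Av\|^2\le\rho=1-g^2\,\overline{D_i^2P_{ii}}. \tag{3}
$$
For a bounded random variable $p$, or a vector regarded through its empirical law, define
$$
\Gamma_p(a)=g^2\,\mathbb E\frac{p^2}{1+ap^2},\qquad \mathsf a[p]=\min\{a\ge0:\Gamma_p(a)\le1\}\in[0,g^2]. \tag{4}
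$$
The same parameter occurs in the Kac–Rice determinant of Ref. [5]. We shall prove that $P_{ii}\approx(1+\mathsf a[D]D_i^2)^{-1}$ for all bounded $D$ at once. By Eq. (3), the step then nearly preserves the linear equation whenever $g^2\overline{D_i^2}\ge1$, which is the usual condition for instability.

Tangential steps leave a curved graph at second order. The graph must move by the same amount, and this dictates the equation
$$
\partial_\tau f=\tfrac12\,w\,f_{xx},\qquad w(\tau,x)=\frac1{1+\alpha(\tau)f_x(\tau,x)^2},\qquad f(0,\cdot)=\phi. \tag{5}
$$
This is curve shortening in the metric $dx^2+\alpha\,ds^2$. The relation between tangential diffusions and curvature flows is known in stochastic control [15].

The algorithm runs the flow backward, from $\tau=t_*$ to $\tau=0$. A single neuron should then follow
$$
dX_t=\sqrt{w(t_*-t,X_t)}\,dB_t,\qquad X_0=h+\sqrt q\,Z,\qquad p_t:=f_x(t_*-t,X_t). \tag{6}
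$$
Let $\phi$ be smooth with bounded derivatives. A *schedule* consists of a Hölder function $\alpha$ with values in $[0,g^2]$ and numbers $t_*,q\ge0$ such that:

- **(S1)** $q=g^2\mathbb Ef(t_*,X_0)^2$.
- **(S2)** Either $q=0$ or $g^2\mathbb Ep_0^2\le1$.
- **(S3)** If $t_*>0$, then $\Gamma_{p_t}(\alpha(t_*-t))=1$ for all $t\in[0,t_*]$. In particular, $\alpha(t_*-t)=\mathsf a[p_t]$.

Condition (S3) requires the network never to become stable again along the way. This is guaranteed by the monotonicity law
$$
\frac{d}{dt}\,\mathbb Ep_t^2=\mathbb E\big[(w+2\alpha w^2f_x^2)\,f_{xx}^2\big]\ge0, \tag{7}
$$
which holds for every such transfer function and every input law.

**Algorithm 1: Slow-point finder.** The parameters are a schedule, integers $\ell,K$, and $\eta>0$. Put $\delta=t_*/K$ and $\tau_k=t_*-k\delta$. Each $\xi,\xi'$ is a fresh standard Gaussian vector.

1. Set $x\leftarrow h+\sqrt q\,\xi$. Repeat $x\leftarrow h+Jf(t_*,x)$ a total of $\ell$ times.
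2. For $k=0,\dots,K-1$, set $D=\operatorname{diag}f_x(\tau_k,x)$ and update $x\leftarrow x+\sqrt{\delta\rho}\;R(A^{\mathsf T}\xi+\eta\xi')$.
3. Repair the few neurons that are still fast, as in Lemma 4.

An update in stage 2 is a Levenberg–Marquardt linear solve with a random right-hand side. Its covariance is $\delta P$.

## IV. Quasi-potential and stable searches

The quasi-potential of Refs. [8,9] and its Boltzmann measure are
$$
E(x)=\frac N2\|F(x)\|^2,\qquad \mu_T(dx)\propto e^{-E(x)/T}dx,\qquad T>0.
$$
The measure $\mu_T$ is stationary for the Langevin dynamics $dx=-\nabla E\,dt+\sqrt{2T}\,dB$.

To state limits on searching, let $J'$ be an independent copy of $J$, and put $J^\theta=e^{-\theta}J+\sqrt{1-e^{-2\theta}}J'$. An algorithm $\mathcal A(J,\omega)\in\mathbb R^N$ with random seed $\omega$ is *noise-stable* if there is a sequence $\theta_N$ with $N\theta_N\to\infty$ such that
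$$
\|\mathcal A(J,\omega)-\mathcal A(J^{\theta_N},\omega)\|\to0\quad\text{in probability}.
$$
This class contains any fixed number of multiplications by $J$ and $J^{\mathsf T}$ alternating with Lipschitz maps, from a start of bounded norm. It contains polynomials in $J$ of degree $o(N)$ with $\mathbb E\|\mathcal A\|^2=O(1)$. It also contains stages 1 and 2 of Algorithm 1, whose updates are Lipschitz in mean square when $\|J\|_{\rm op}\le3g$.

## V. Results

### A. Slow points can be found at every gain

We assign unit cost to arithmetic operations, Gaussian samples, and evaluations of finitely many fixed Lipschitz functions of one variable.

**Theorem 1.** *Fix $g>0$, a bounded Lipschitz function $\phi$, an input law, and $\varepsilon>0$. There is a randomized algorithm that, given $(J,h)$, uses $O(N^3\log N)$ operations and w.h.p. returns an $\varepsilon$-slow point.*

The transfer function need not be monotone or odd. The schedule and the implied constant depend on $g,\phi,\varepsilon$ and the input law, but not on $N$ or on the sample $(J,h)$.

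In the tanh network the origin is a fixed point, so the question is how far from it one can go. For $g>1$, let $Q_{\rm alg}(g)$ be the unique solution of
$$
g\,\mathbb E\operatorname{sech}^2\!\big(g\sqrt{Q_{\rm alg}}\,Z\big)=1. \tag{8}
$$
Then $Q_{\rm alg}\sim g-1$ as $g\downarrow1$, and $Q_{\rm alg}\to2/\pi$ as $g\to\infty$.

**Theorem 2.** *Consider the tanh network.*

*(a) Fix $g>1$, $Q\in(0,Q_{\rm alg}(g)]$ and $\varepsilon>0$. A randomized algorithm with $O(N^3\log N)$ operations w.h.p. returns an $\varepsilon$-slow point $x$ with $|Q(x)-Q|\le\varepsilon$.*

*(b) For every $\nu>0$ there is $g_1>1$ with the following property. For each $g\in(1,g_1)$ there is $\varepsilon>0$ such that, w.h.p., every $x$ with $\|F(x)\|\le\varepsilon$ has $Q(x)<(1+\nu)(g-1)$.*

Near the onset of chaos, arbitrarily slow points therefore fill the activity range from $0$ to $(1+o(1))(g-1)$. To leading order, the algorithm reaches all of it.

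### B. The quasi-potential selects one shell

For $T>0$, let $Q_T$ and $\Delta_T$ be the unique solution of
$$
Q_T=\mathbb E\tanh^2(\sqrt{\Delta_T}\,Z),\qquad \Delta_T=T+g^2Q_T. \tag{9}
$$

**Theorem 3.** *Consider the tanh network with any $g>0$, and let $T,\tilde T>0$.*

*(a) In probability, $N^{-1}\log\int e^{-E(x)/T}dx\to\frac12\log(2\pi T)$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., $\mu_T\otimes\mu_{\tilde T}$ gives mass at least $1-e^{-cN}$ to the pairs $(x,y)$ for which each of*
$$
Q(x)-Q_T,\qquad \|x\|^2-\Delta_T,\qquad \|F(x)\|^2-T,\qquad \overline{xy},\qquad \overline{\phi(x)\phi(y)}
$$
*has absolute value at most $\varepsilon$.*

The free energy does not depend on the gain, and it tends to zero as $T\downarrow0$. This differs from the replica-symmetric curve of Ref. [9]. Seen from a typical reference point, the weight at distance $d$ is exponentially small unless $d^2=\Delta_T+\Delta_{\tilde T}$. Thus the local entropy has its global maximum at this single distance.

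### C. In deep chaos this shell is shattered and hard to reach

For $\varepsilon_0>0$, define the set of saturated slow states
$$
\mathcal S(J)=\{x:\ Q(x)\ge1-\varepsilon_0^2,\ \|F(x)\|\le\varepsilon_0g\}.
$$

**Theorem 4.** *There are absolute constants $\varepsilon_0,g_0>0$ such that the following holds for the tanh network with $g\ge g_0$. Fix $0<T<\varepsilon_0^2g^2$. For some $c>0$, statements (a) and (b) hold w.h.p.*

*(a) We have $\mu_T(\mathcal S)\ge1-e^{-cN}$. The set $\mathcal S$ splits into clusters at mutual distance at least $1/2$, each of mass at most $e^{-cN}$.*

*(b) With probability at least $1-e^{-cN}$, the Langevin dynamics started from $\mu_T$ stays within distance $1/5$ of one cluster up to time $e^{cN}$.*

*(c) For every $\varepsilon>0$, the set $\mathcal S$ w.h.p. contains $\varepsilon$-slow points. Nevertheless, every noise-stable algorithm returns a point of $\mathcal S$ with probability tending to zero.*

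Part (c) uses the overlap gap method [17], in the strong form of Huang and Sellke [18].

## VI. Concluding remarks

Instability prevents a chaotic network from relaxing to its fixed points. It also gives the Jacobian a large near-kernel, and Algorithm 1 moves inside that space. By Eq. (7), the space does not close before the true transfer function is reached.

The results also bear on how numerical searches are read. In a large tanh network at high gain, a noise-stable search can return slow points of macroscopic activity and still miss the entire shell that the quasi-potential describes.

Several questions remain. We find slow points at fixed tolerance, not exact fixed points, and we do not quantify the dependence on the tolerance. The schedule comes from an existence theorem and has no closed form. We do not locate the algorithmic threshold between $2/\pi$ and $1-\varepsilon_0^2$, or the smallest gain at which shattering occurs. The hardness result is limited to noise-stable algorithms.

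## Appendix A: Theoretical details of the slow-point finder

### 1. The near-kernel at all states at once

By Cauchy–Schwarz, $-\Gamma_p'\ge\Gamma_p^2/g^2$. Hence, for $p\not\equiv0$,
$$
(1/\Gamma_p)'\ge g^{-2}. \tag{A1}
$$
If $|p|,|p'|\le L$, then $|\Gamma_p-\Gamma_{p'}|\le2g^2L\,\mathbb E|p-p'|$. Combining this with Eq. (A1) gives
$$
|\mathsf a[p]-\mathsf a[p']|\le2g^4L\,\mathbb E|p-p'|. \tag{A2}
$$

**Lemma 1.** *There is $C=C(g,L)$ such that, for every sufficiently small $\eta>0$, w.h.p. all diagonal $D$ with $|D_i|\le L$ satisfy*
$$
\frac1N\sum_i\Big(P_{ii}-\frac1{1+\mathsf a[D]D_i^2}\Big)^2\le C\eta.
$$

*Proof.* First fix $D$. We derive a deterministic equivalent of the type studied in Ref. [22]. Let
$$
G=\begin{pmatrix}\eta I&A\\-A^{\mathsf T}&\eta I\end{pmatrix}^{-1},\qquad Y=\begin{pmatrix}0&-JD\\DJ^{\mathsf T}&0\end{pmatrix},
$$
so that $Y$ is the random part of $G^{-1}$. We have $\|G\|_{\rm op}\le1/\eta$, $G_{22}=\eta R$ and $\operatorname{tr}G_{11}=\operatorname{tr}G_{22}$.

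For $\|B\|_{\rm op}\le1$, the resolvent identity shows that $N^{-1}\operatorname{tr}BG_{22}$ is $(C_\eta/N)$-Lipschitz in the standard Gaussian variables $\sqrt NJ_{ij}/g$. Therefore
$$
\mathbb P\big(|N^{-1}\operatorname{tr}B(G_{22}-\mathbb EG_{22})|>t\big)\le2e^{-c_\eta N^2t^2}. \tag{A3}
$$

Gaussian integration by parts gives $\mathbb E[YG]=-\mathbb E[\tilde YG\tilde YG]$, where $\tilde Y$ is an independent copy of $Y$. The average of $-\tilde YG\tilde Y$ over $\tilde Y$ has diagonal blocks $g^2N^{-1}\operatorname{tr}(D^2G_{22})I$ and $g^2N^{-1}\operatorname{tr}(G_{11})D^2$. Its off-diagonal blocks have norm $O_\eta(1/N)$. Put
$$
\kappa=\eta+\frac{g^2}N\mathbb E\operatorname{tr}D^2G_{22},\qquad \tilde\kappa=\frac{g^2}N\mathbb E\operatorname{tr}G_{22},\qquad b=\kappa\tilde\kappa.
$$
By Eq. (A3), the normalized traces fluctuate by $O_\eta(1/N)$. Thus, in operator norm,
$$
\begin{pmatrix}\kappa I&I\\-I&\eta I+\tilde\kappa D^2\end{pmatrix}\mathbb EG=I+O_\eta(1/N).
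$$
The first matrix has an inverse of norm at most $1/\eta$. Inverting it, we obtain
$$
\mathbb E(G_{22})_{ii}=\kappa\tilde w_i+O_\eta(1/N),\qquad \tilde w_i=\frac1{1+\eta\kappa+bD_i^2}.
$$
The definitions of $\kappa$ and $\tilde\kappa$ now give, uniformly in $D$ as $N\to\infty$,
$$
1-\frac\eta\kappa=g^2\,\overline{D_i^2\tilde w_i}+o(1),\qquad b=g^2\kappa^2\,\overline{\tilde w}+o(1). \tag{A4}
$$

If $\kappa\ge2\eta$, the first equation yields $g^2\overline{D_i^2\tilde w_i}\ge1/3$. This implies $b\le3g^2$ and $g^2\overline{\tilde w}\ge1/(3L^2)$. The second equation then gives $\kappa^2\le10g^2L^2$. So $\kappa\le C$ in all cases, and for large $N$,
$$
\Gamma_D(b)=1-\eta/\kappa+O(\eta),\qquad b\,\eta/\kappa\le C\eta.
$$

If $b<\mathsf a[D]$, then $\Gamma_D(\mathsf a[D])=1$ and $\Gamma_D(b)\le1+C\eta$. Equation (A1) gives $\mathsf a[D]-b\le C\eta$. If $b>\max(\mathsf a[D],\sqrt\eta)$, then $\Gamma_D(b)\ge1-C\sqrt\eta$, and Eq. (A1) gives $b-\mathsf a[D]\le C\sqrt\eta$. In every case, $\tilde w_i$ is within $C\sqrt\eta$ of $(1+\mathsf a[D]D_i^2)^{-1}$.

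Finally, take a grid of fixed mesh in $[-L,L]^N$. It has $e^{O(N)}$ points. Apply Eq. (A3) to each grid point and each of the $2^N$ diagonal sign matrices $B$. Uniformly on the grid, $\overline{|(G_{22})_{ii}-\kappa\tilde w_i|}\to0$ in probability. Since
$$
P=\frac{G_{22}}{\eta+g^2N^{-1}\operatorname{tr}D^2G_{22}}\qquad\text{and}\qquad P_{ii}\le\eta^{-2},
$$
the claim holds on the grid. When $\|J\|_{\rm op}\le3g$, both terms in the claim are $C_\eta$-Lipschitz in $D$ for the maximum norm. A sufficiently fine mesh completes the proof. ∎

### 2. Existence of schedules

In this subsection and the next, $\phi$ is smooth with all derivatives bounded, and $|\phi'|\le L$. Put $\bar t=g^2+1$.

We first collect the parabolic estimates that we need [19]. Let $\alpha:[0,\bar t]\to[0,g^2]$ be Hölder continuous. After the coefficient is truncated smoothly for $|f_x|>L+1$, Eq. (5) is a uniformly parabolic equation in divergence form. It has a classical solution with bounded Hölder derivatives $f_x,f_{xx},f_\tau$ [19, Thm. V.8.1]. The maximum principle, applied to $f$ and to differences of solutions and their translates, gives uniqueness, $|f|\le1$ and $|f_x|\le L$. So the truncation is inactive.

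The slope $p=f_x$ is a bounded weak solution of
$$
p_\tau=\tfrac12(wp_x)_x,\qquad (1+g^2L^2)^{-1}\le w\le1. \tag{A5}
$$
The De Giorgi–Nash estimate [19, Thm. III.10.1] gives
$$
|p(\tau,x)-p(\tau',x')|\le M_0\big(|x-x'|^\gamma+|\tau-\tau'|^{\gamma/2}\big). \tag{A6}
$$
Here $\gamma\in(0,1)$ and $M_0$ depend on $g$ and $\phi$, and **not on $\alpha$**.

Let $\mathcal K$ be the compact convex set of functions $\alpha:[0,\bar t]\to[0,g^2]$ with $\gamma/2$-Hölder constant at most $4g^4LM_0$. Apply the linear Schauder estimate [19, Thm. IV.5.1] to $f$ and then to its difference quotients. It shows that $f$ and $f_x$ are bounded in the parabolic space $C^{2+\gamma}$, uniformly over $\mathcal K$.

The difference of the solutions for $\alpha$ and $\alpha'$ solves a linear parabolic equation with bounded coefficients and source $O(\sup|\alpha-\alpha'|)$. Hence $f$, and by interpolation $f_x$, depend continuously on $\alpha\in\mathcal K$ in the uniform norm. The coefficient $\sqrt w$ is uniformly Lipschitz in $x$. Thus Eq. (6) has a unique solution, and $X_t-h$ depends continuously in $L^2$ on $(\alpha,t_*,q)$.

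Itô's formula gives two identities. By Eq. (A5), $p_t$ has drift $-\frac12w_xp_x=\alpha w^2p\,p_x^2$ and quadratic variation rate $wp_x^2$. This proves Eq. (7). By Eq. (5), $f(t_*-t,X_t)$ is a martingale, and so
$$
g^2\mathbb E\phi(X_{t_*})^2=g^2\mathbb Ef(t_*,X_0)^2+\int_0^{t_*}\Gamma_{p_t}(\alpha(t_*-t))\,dt. \tag{A7}
$$
For a schedule, the right side equals $q+t_*$.

**Lemma 2.** *A schedule exists for every $g>0$ and every input law. For the tanh network with $g>1$ and $0<Q\le Q_{\rm alg}(g)$, there is a schedule with $q=0$ and $t_*=g^2Q$.*

*Proof.* On $\mathcal K\times[0,\bar t]\times[0,g^2]$, define a map by
$$
\hat\alpha(\tau)=\mathsf a\big[p_{(t_*-\tau)_+}\big],\qquad \hat t_*=\Pi\big(t_*+g^2\mathbb Ep_0^2-1\big),\qquad \hat q=g^2\mathbb Ef(t_*,X_0)^2,
$$
where $\Pi$ is the projection onto $[0,\bar t]$. Since $w\le1$, Eq. (A6) gives $\mathbb E|p_t-p_{t'}|\le2M_0|t-t'|^{\gamma/2}$. By Eq. (A2), $\hat\alpha\in\mathcal K$. The map is continuous, so it has a fixed point by Schauder's theorem. Condition (S1) holds there.

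If $t_*=0$, then $g^2\mathbb Ep_0^2\le1$, and we have a schedule. If $t_*>0$, then $g^2\mathbb Ep_0^2\ge1$. By Eq. (7), $\Gamma_{p_t}(0)\ge1$ for all $t$, which gives (S3). Equation (A7) then shows $t_*\le g^2<\bar t$. The projection is therefore inactive, so $g^2\mathbb Ep_0^2=1$. This proves (S2).

For the tanh network, fix $q=0$ and $t_*=g^2Q$, and apply Schauder's theorem to $\alpha$ alone. By uniqueness $f$ is odd, so (S1) and (S2) hold.

Let $u(\tau,x)=\mathbb E\tanh(x+\sqrt\tau Z)$. Its derivative $u_x$ is even and log-concave, being a convolution of two such functions. Hence $u_{xx}\le0$ for $x\ge0$, and on this half-line
$$
(\partial_\tau-\tfrac12w\partial_x^2)(f-u)=-\tfrac12(1-w)u_{xx}\ge0.
$$
The bounded function $f-u$ vanishes at $x=0$ and at $\tau=0$. Thus $f\ge u$ for $x\ge0$. It follows that
$$
gp_0=gf_x(t_*,0)\ge g\,\mathbb E\operatorname{sech}^2(g\sqrt QZ)\ge1.
$$
Equation (7) again gives (S3). ∎

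### 3. The first two stages

**Lemma 3.** *Fix a schedule and $\varepsilon>0$. One can choose $\ell,\eta,K$ so that the following holds w.h.p. over $J$, $h$ and stage 1. With conditional probability at least $1/2$, the output of stage 2 satisfies*
$$
\|F(x)\|\le\varepsilon,\qquad |Q(x)-(q+t_*)/g^2|\le\varepsilon.
$$

*Proof.* **Stage 1.** Put $\psi=f(t_*,\cdot)$, and call the iterates $y^0,y^1,\dots$. If $q=0$, then $\psi(h)=0$ almost surely by (S1), and every iterate equals $h$.

For $q>0$ we follow Bolthausen's argument [16]. We use the state evolution theorem [20, Thm. 5.4], which in this setting states the following. The empirical law of $(h_i,y_i^0-h_i,\dots,y_i^{\ell+1}-h_i)$ converges to that of $(h,Z^0,\dots,Z^{\ell+1})$, and so do the second moments of the $Z$ coordinates. The $Z^l$ are centered, jointly Gaussian and independent of $h$. The variable $Z^0$ has variance $q$ and is independent of the others, and
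$$
\mathbb EZ^{l+1}Z^{m+1}=g^2\,\mathbb E\psi(h+Z^l)\psi(h+Z^m).
$$

By (S1), all variances equal $q$. The covariances $u_l=\mathbb EZ^lZ^{l+1}$ obey $u_0=0$ and $u_{l+1}=\Psi(u_l)$. By the Hermite expansion, $\Psi$ is a power series with nonnegative coefficients. It satisfies $\Psi(q)=q$ and $\Psi'(q)=g^2\mathbb Ep_0^2\le1$. Since $\psi$ is bounded, $\Psi$ is either constant or strictly convex. So $\Psi(u)>u$ on $[0,q)$, and $u_l\uparrow q$.

Put $x^0=y^\ell$, $s^0=\psi(x^0)$ and $r^0=h+Js^0-x^0=y^{\ell+1}-y^\ell$. For large $\ell$, w.h.p. $\|r^0\|$ is as small as we wish, and the empirical law of $x^0$ converges to that of $X_0$. If $t_*=0$, this proves the lemma.

**Stage 2: the law of the neurons.** Condition on $(J,h,x^0)$ having these properties, with $\|J\|_{\rm op}\le3g$ and with the conclusion of Lemma 1 in force. Below, $C$ does not depend on $\eta$ or $\delta$. The symbol $o(1)$ denotes a quantity that vanishes as $N\to\infty$ and then $\delta\to0$, at fixed $\eta$.

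Write $x^{k+1}=x^k+\sqrt\delta\,v^k$. Given the past, $v^k$ is Gaussian with covariance $P^k$. So $\zeta_i^k=v_i^k/\sqrt{P^k_{ii}}$ is standard Gaussian. Define
$$
U^0=x^0,\qquad U_i^{k+1}=U_i^k+\sqrt{\delta\,w(\tau_k,U_i^k)}\;\zeta_i^k.
$$
Each coordinate of $U$ has exactly the transition law of the Euler scheme $X^\delta$ for Eq. (6).

The coordinates are dependent, but they obey a law of large numbers. For bounded Lipschitz $\varphi$, put $\varphi_j(z)=\mathbb E[\varphi(X_k^\delta)\mid X_j^\delta=z]$. These functions are bounded and Lipschitz, and $\overline{\varphi_j(U^j)}$ is a martingale in $j$. The conditional covariance of $\zeta^j$ has norm at most the condition number of $R$, which is at most $C/\eta^2$. By the Gaussian Poincaré inequality, each martingale increment has variance $O_{\eta,\delta}(1/N)$.

Thus the empirical law of $U^k$ converges in probability to the law of $X_k^\delta$. The Euler scheme converges in $L^2$ as $\delta\to0$. By Eq. (A2) and (S3), uniformly in $k$,
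$$
\mathbb E\big|\mathsf a[f_x(\tau_k,U^k)]-\alpha(\tau_k)\big|^2=o(1). \tag{A8}
$$

Set
$$
a_k=\mathbb E\|x^k-U^k\|^2,\qquad b_k=\mathbb E\,\overline{\big(P_{ii}^k-w(\tau_k,x_i^k)\big)^2}.
$$
Lemma 1 and Eqs. (A2) and (A8) give $b_k\le C\eta+Ca_k+o(1)$. The process $x^k-U^k$ is a martingale, and $w$ is Lipschitz and bounded below. Hence $a_{k+1}\le a_k+C\delta(a_k+b_k)$. By Gronwall's inequality,
$$
\max_k a_k+\max_k b_k\le C\eta+o(1). \tag{A9}
$$

**Stage 2: the two errors.** Define $s^{k+1}=s^k+\sqrt\delta\,D^kv^k$. The errors in the linear equation and in the graph constraint are
$$
r^k=h+Js^k-x^k,\qquad d^k=f(\tau_k,x^k)-s^k.
$$

The process $r^k$ is a martingale with increments $-\sqrt\delta A^kv^k$. In Eq. (3), replace $P_{ii}^k$ by $w(\tau_k,x_i^k)$, then $x^k$ by $U^k$, and then the empirical law by that of $X_{k\delta}$. By Eq. (A9) and (S3),
$$
\mathbb E\rho_k\le1-\Gamma_{p_{k\delta}}(\alpha(\tau_k))+C\sqrt\eta+o(1)=C\sqrt\eta+o(1).
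$$
Therefore $\mathbb E\|r^K\|^2\le\|r^0\|^2+C\sqrt\eta+o(1)$.

We have $d^0=0$. Taylor's formula and Eq. (5) give
$$
d_i^{k+1}-d_i^k=\frac\delta2f_{xx}\Big[\big((v_i^k)^2-P_{ii}^k\big)+\big(P_{ii}^k-w\big)\Big]+O\big(\delta^{1+\gamma/2}(1+|v_i^k|^3)\big),
$$
where $f_{xx}$ and $w$ are evaluated at $(\tau_k,x_i^k)$. Recall that $P_{ii}^k\le\eta^{-2}$. The first terms are martingale differences, whose sum has mean square $O_\eta(\delta)$. The second terms are controlled by Eq. (A9). The remainders sum to $O_\eta(\delta^{\gamma/2})$ in $L^2$. Hence $\mathbb E\|d^K\|^2\le C\eta+o(1)$.

Since $f(0,\cdot)=\phi$, we have $F(x^K)=r^K+Jd^K$. Equations (A7) and (A9) and the law of large numbers also give
$$
\mathbb E|Q(x^K)-(q+t_*)/g^2|\le C\sqrt\eta+o(1).
$$
Choose $\ell$ large, $\eta$ small, and then $K$ large. Markov's inequality proves the lemma. ∎

### 4. Repairing the fast neurons

**Lemma 4.** *Let $\phi$ be $L$-Lipschitz and $\varepsilon>0$. For all sufficiently small $\varepsilon'>0$, w.h.p. every $x$ with $\|F(x)\|\le\varepsilon'$ can be turned into an $\varepsilon$-slow point within distance $2\varepsilon'$, using $O(N^2\log N)$ operations.*

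*Proof.* By the Gaussian norm bound and a union bound, there is $\vartheta>0$ such that w.h.p. every submatrix of $J$ with at most $\vartheta N$ rows and columns has norm at most $1/(4L)$. Put $\lambda_k=\frac\varepsilon2(1-2^{-k-1})$. Starting from $x^0=x$, iterate
$$
x^{k+1}=x^k+u^k,\qquad u_i^k=\operatorname{sign}F_i(x^k)\,\big(|F_i(x^k)|-\lambda_k\big)_+.
$$

We claim that $\|u^k\|\le4^{-k}\varepsilon'$ and that $u^k$ has at most $\vartheta N$ nonzero entries. For $k=0$ this follows from Chebyshev's inequality.

For the induction step, let $y=J(\phi(x^{k+1})-\phi(x^k))$. Then $|F_i(x^{k+1})|\le\lambda_k+|y_i|$. So $|u_i^{k+1}|\le|y_i|$, and $u_i^{k+1}\ne0$ requires $|y_i|>2^{-k-3}\varepsilon$. Since $\|y\|\le3gL4^{-k}\varepsilon'$, the fraction of such indices is at most $(24gL\varepsilon'/\varepsilon)^2\le\vartheta$. The submatrix bound now gives $\|u^{k+1}\|\le\|u^k\|/4$.

After $O(\log N)$ steps, $\max_i|u_i^k|\le\sqrt N\|u^k\|\le\varepsilon/2$, so $x^k$ is $\varepsilon$-slow. The total displacement is at most $4\varepsilon'/3$. ∎

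*Proof of Theorems 1 and 2(a).* For Theorem 1, replace $\phi$ by a Gaussian mollification $\tilde\phi$. This changes $\|F\|$ by at most $3g\sup|\phi-\tilde\phi|$, which can be made arbitrarily small. For Theorem 2(a), keep $\phi=\tanh$.

Take the corresponding schedule from Lemma 2. Run stage 1 once. Run stage 2 independently $\lceil\log N\rceil$ times, and keep an output that satisfies the two inequalities of Lemma 3 with a sufficiently small tolerance. Such an output exists w.h.p. Apply Lemma 4 with the original $\phi$. This changes the activity by at most $4L\varepsilon'$. Each run inverts $K$ matrices, so the total cost is $O(N^3\log N)$. ∎

## Appendix B: Theoretical details of the slow-point geometry

Throughout this appendix, $\phi=\tanh$ and $h=0$. The ratio $\Delta^{-1}\mathbb E\tanh^2(\sqrt\Delta Z)$ is strictly decreasing in $\Delta$. Hence Eq. (9) has a unique solution. For $T=0$ and $g>1$ it has a unique positive solution $Q_0$, and $Q_0\sim g-1$ as $g\downarrow1$.

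### 1. The outer boundary near the onset of chaos

*Proof of Theorem 2(b).* Take $g$ close enough to one that $Q_1:=(1+\nu)(g-1)>Q_0$. W.h.p., $\|F(x)\|\le1$ implies $\|x\|\le3g+1$. So it suffices to consider the compact set $\mathcal X=\{x:Q(x)\ge Q_1,\ \|x\|\le3g+1\}$.

Write the norm of $F(x)$ as a maximum over unit vectors. Gordon's min-max inequality [21] gives
$$
\mathbb P\Big(\min_{\mathcal X}\|F(x)\|<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal X}\Big[\|x-g\sqrt{Q(x)}\,z\|-g\,\overline{\zeta\phi(x)}\Big]\le t\Big),
$$
where $z,\zeta$ are independent standard Gaussian vectors.

Suppose the conclusion fails for this $g$. Then, along a sequence $N\to\infty$, there are $z,\zeta$ and $x\in\mathcal X$ such that the bracket is at most $o(1)$ and the empirical law of $(z,\zeta)$ converges to the standard Gaussian law, with second moments.

Put $\Delta=g^2Q(x)$ and $u=x-\sqrt\Delta z$. Since $Q(x)\ge Q_1>Q_0$, the difference $Q(x)-Q(\sqrt\Delta z)$ is bounded away from zero. So $\|u\|$ is bounded away from zero too.

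Let $\hat u=u/\|u\|$. Let $k_i\in(0,1]$ be the secant slope of $\tanh$ between $\sqrt\Delta z_i$ and $x_i$. Because $\overline{\zeta\phi(\sqrt\Delta z)}\to0$, we have $\overline{k\zeta\hat u}\ge1/g-o(1)$. For large $N$, therefore,
$$
\overline{(1-k)(\zeta^2+\hat u^2)}+\overline{k(\zeta-\hat u)^2}=\overline{\zeta^2}+1-2\,\overline{k\zeta\hat u}\le2(g-1). \tag{B1}
$$

Now suppose the conclusion fails along a sequence $g\downarrow1$, and choose $N$ large for each $g$. Equation (B1) gives $\|\zeta-\hat u\|^2\le4(g-1)$. Thus the empirical law of $(z,\zeta,\hat u)$ tends to that of $(Z,Z',Z')$, with $Z'$ an independent standard Gaussian. Equation (B1) also gives $k\to1$ in empirical probability. This forces $\lambda^2:=\Delta+\|u\|^2\to0$.

Pass to a subsequence on which $(\sqrt\Delta,\|u\|)/\lambda\to(a,b)$, so that $a^2+b^2=1$. The secant slope between small numbers $y$ and $y+u$ is $1-y^2-yu-u^2/3$, up to fourth-order terms. Fatou's lemma and Eq. (B1) give
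$$
\liminf\frac{g-1}{\lambda^2}\ge\mathbb E\Big[Z'^2\Big(a^2Z^2+abZZ'+\frac{b^2Z'^2}3\Big)\Big]=1.
$$
This contradicts $\lambda^2\ge\Delta\ge(1+\nu)(g-1)$. ∎

### 2. The free energy

*Proof of Theorem 3.* Put $\mathcal Z_T=(2\pi T)^{-N/2}\int e^{-E/T}dx$. Let $\mathsf Q(x,y)$ be the normalized $2\times2$ Gram matrix of $\phi(x)$ and $\phi(y)$. For a positive semidefinite matrix $\mathsf Q$, let $\mathbb P_{\mathsf Q}$ be the law under which the pairs $(x_i,y_i)$ are i.i.d. centered Gaussians with covariance $\operatorname{diag}(T,\tilde T)+g^2\mathsf Q$. Call its density $n_{\mathsf Q}$.

Averaging over the independent rows of $J$ gives, for any set $B$ of pairs,
$$
\mathbb E\big[\mathcal Z_T\mathcal Z_{\tilde T}\,(\mu_T\otimes\mu_{\tilde T})(B)\big]=\int_Bn_{\mathsf Q(x,y)}(x,y)\,dx\,dy.
$$
Choose $O(N^3)$ matrices $\mathsf Q'$ so that every possible Gram matrix satisfies $\mathsf Q\preceq\mathsf Q'\preceq\mathsf Q+I/N$ for one of them. Then $n_{\mathsf Q}\le Cn_{\mathsf Q'}$, because the exponents are ordered and the normalizing constants have bounded ratio. Hence
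$$
\mathbb E\big[\mathcal Z_T\mathcal Z_{\tilde T}\,(\mu_T\otimes\mu_{\tilde T})(B)\big]\le C\sum_{\mathsf Q'}\mathbb P_{\mathsf Q'}\big(B\cap\{\|\mathsf Q(x,y)-\mathsf Q'\|_{\rm op}\le1/N\}\big). \tag{B2}
$$
In particular, $\mathbb E\mathcal Z_T^2\le CN^3$. This gives the upper bound in (a).

Similarly, $\mathbb E\mathcal Z_T$ is the integral over $x$ of the $\mathcal N(0,(T+g^2Q(x))I)$ density at $x$. Restrict the integral to points typical for $\mathcal N(0,\Delta_TI)$. By Eq. (9), $\mathbb E\mathcal Z_T\ge e^{-o(N)}$. The Paley–Zygmund inequality then gives $\mathcal Z_T\ge e^{-o(N)}$ with probability at least $e^{-o(N)}$.

We raise this probability by concentration, as in Ref. [23]. On the convex set $\|J\|_{\rm op}\le3g$ we have $\|F(x)+x\|\le3g$. So $|\log\mathcal Z_T|$ and $|\log\mathcal Z_{2T}|$ are at most $CN$. By Jensen's inequality, $\mu_T(E)\le2T\log\mu_T(e^{E/2T})\le CN$.

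The gradient $\nabla_J\log\mathcal Z_T=-T^{-1}\mu_T(F\phi^{\mathsf T})$ therefore has Frobenius norm at most $CN$. On this set, $\log\mathcal Z_T$ is $C\sqrt N$-Lipschitz in the standard Gaussian variables. A Lipschitz extension deviates from its median by $tN$ with probability at most $2e^{-ct^2N}$. The median must then be at least $-o(N)$, which proves (a).

For (b), note that under $\mathbb P_{\mathsf Q'}$ the matrix $\mathsf Q(x,y)$ concentrates exponentially around its mean $\Phi(\mathsf Q')$. The map $\Phi$ is continuous, and its only fixed point is $\operatorname{diag}(Q_T,Q_{\tilde T})$. Indeed, Eq. (9) determines the diagonal entries. Since $\phi$ is odd, the Hermite expansion then gives
$$
|\Phi(\mathsf Q)_{12}|\le g^2\sqrt{\frac{Q_TQ_{\tilde T}}{\Delta_T\Delta_{\tilde T}}}\;|\mathsf Q_{12}|,
$$
and the prefactor is less than one.

Let $B$ be the set on which one of the four quantities in (b) that do not involve $F$ exceeds $\varepsilon$ in absolute value. In Eq. (B2), the terms with $\mathsf Q'$ away from the fixed point are uniformly exponentially small, by compactness. The terms near the fixed point are exponentially small because $B$ is then a large deviation. Markov's inequality and (a) show that w.h.p. $B$ has exponentially small mass.

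Finally, (a) at nearby temperatures gives $N^{-1}\log\mu_T(e^{tE})\to-\frac12\log(1-tT)$ for small $|t|$. Chernoff's bound proves the claim for $\|F\|^2$. ∎

### 3. The overlap gap

Write $\sigma(x)=\operatorname{sign}x$ and $m(x,x')=\overline{\sigma(x)\sigma(x')}$. For $x\in\mathcal S$,
$$
\|\sigma(x)-\phi(x)\|^2\le1-Q(x)\le\varepsilon_0^2. \tag{B3}
$$

**Lemma 5.** *There are absolute constants $\varepsilon_0\in(0,1/10]$ and $c>0$ such that, for large $N$ and each $\theta\ge0$, the following holds with probability at least $1-e^{-cN}$. No $x\in\mathcal S(J)$ and $x'\in\mathcal S(J^\theta)$ have $m(x,x')\in[1/2,9/10]$. If $\theta\ge1$, no such pair has $m(x,x')\ge1/2$.*

*Proof.* Put $W=J/g$, and let $H$ be the binary entropy. Fix $\vartheta\in(0,1/48)$ with $2H(\vartheta)<1/288$. Then fix $b>0$ with $4b^{\vartheta/2}\le1/e$.

By a union bound, with probability at least $1-e^{-N}$, every $\sigma\in\{\pm1\}^N$ has fewer than $\vartheta N/2$ indices with $|(W\sigma)_i|\le b$. For $x\in\mathcal S(J)$ and $\sigma=\sigma(x)$, Eq. (B3) and $\|W\|_{\rm op}\le3$ give $\|W\sigma-x/g\|\le4\varepsilon_0$. Choose $\varepsilon_0$ with $16\varepsilon_0^2/b^2\le\vartheta/2$. Then $\operatorname{sign}(W\sigma)$ differs from $\sigma$ in at most $\vartheta N$ places. The same holds for $W^\theta=J^\theta/g$ and $\sigma'=\sigma(x')$.

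We count such pairs $(\sigma,\sigma')$ with a given overlap $m$. The pairs $(\operatorname{sign}(W\sigma)_i,\operatorname{sign}(W^\theta\sigma')_i)$ are i.i.d. Their law $\pi_m$ depends only on $m$ and $\theta$, and it has correlation $\hat m=\frac2\pi\arcsin(e^{-\theta}m)$. In both ranges of the lemma, $m-\hat m\ge1/6$.

Fix the two sets of mismatched indices. Distinct pairs $(\sigma,\sigma')$ then prescribe distinct sign outcomes, each with empirical correlation at least $m-4\vartheta$. The sum of their probabilities is therefore at most the $\pi_m^{\otimes N}$-probability of such a correlation. By Hoeffding's inequality, this is at most
$$
e^{-N(1/6-4\vartheta)^2/2}\le e^{-N/288}.
$$
There are at most $e^{2NH(\vartheta)}$ choices of the two sets and $N+1$ values of $m$. A union bound completes the proof. ∎

*Proof of Theorem 4.* Take $g_0=3/\varepsilon_0^2$. We have $\mathbb E\operatorname{sech}^2(\sqrt\Delta Z)\le\sqrt{2/(\pi\Delta)}$. Testing Eq. (9) at $\Delta=g^2/2$ shows that $\Delta_T\ge g^2/2$. Hence, for all $T>0$,
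$$
Q_T\ge1-2/g>1-\varepsilon_0^2.
$$

(a) Theorem 3 gives $\mu_T(\mathcal S)\ge1-e^{-cN}$. Call $x,x'\in\mathcal S$ equivalent if $m(x,x')>9/10$. Two consecutive relations give $m>4/5$, so Lemma 5 with $\theta=0$ makes the relation transitive. Its classes are the clusters.

Points in different clusters have $m<1/2$. By Eq. (B3), they satisfy $\|x-x'\|\ge\|\phi(x)-\phi(x')\|\ge1-2\varepsilon_0\ge1/2$. Points in the same cluster have $\overline{\phi(x)\phi(x')}\ge1/2$. By Theorem 3(b), the squared mass of every cluster is exponentially small.

(b) Within distance $1/5$ of $\mathcal S$, we have $\|\nabla E\|\le(1+3g)\|F\|\le C$. So there is a fixed $t_0>0$ such that a path started in $\mathcal S$ moves by at most $1/5$ during time $t_0$, except with exponentially small probability. By stationarity and a union bound, the path lies in $\mathcal S$ and obeys this displacement bound at every multiple of $t_0$ up to time $e^{c'N}$, for small $c'>0$. It therefore cannot change cluster. Decreasing $c$ gives the claim.

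(c) Existence follows from Theorem 3 at a small temperature, together with Lemma 4.

Suppose that a noise-stable algorithm returns a point of $\mathcal S$ with probability at least $p>0$ along a subsequence. We use the chain argument of Ref. [18]. Let $J_0,\dots,J_K$ be the stationary reversible chain with transitions $J\mapsto J^{\theta_N}$. Here $K=o(N)$ is the least even integer with $K\theta_N\ge1$. Put $x_k=\mathcal A(J_k,\omega)$, using a common seed.

Call step $k$ *good* if $x_k\in\mathcal S(J_k)$, $x_{k+1}\in\mathcal S(J_{k+1})$ and $\|x_k-x_{k+1}\|\le1/10$. The two ends of a step are conditionally i.i.d. given the seed and the midpoint of the Ornstein–Uhlenbeck transition. So both succeed with probability at least $p^2$. By stability, a step is good with probability at least $p^2/2$.

Let $M$ be the transition operator of $(J,\omega)$, restricted to good steps. It is self-adjoint. Jensen's inequality for its spectral measure gives
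$$
\mathbb P(\text{all steps are good})=\langle1,M^K1\rangle\ge\langle1,M1\rangle^K\ge(p^2/2)^K=e^{-o(N)}.
$$

On this event, $m(x_0,x_k)$ starts at one. By Eq. (B3), it changes by at most $1/10+2\varepsilon_0<2/5$ per step. It must either enter $[1/2,9/10]$ or end above $9/10$. By Lemma 5, this has probability at most $Ke^{-cN}$, a contradiction. ∎
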